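\documentclass[final,10pt,authoryear]{elsarticle}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ze}{z^{\mathrm{e}}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}
\begin{frontmatter}
\title{A Short Proof That Exact Observable Koopman Encoders Are State-Based}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
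An encoder assigns a lifted state to a finite window of past inputs and
outputs of a control-affine system. Suppose that the lifted state obeys an
observable linear model exactly, that trajectories can be continued under
all small inputs, and that the drift and output map are $C^r$, $r\ge1$.
Bartzioka and Khosravi proved that, on any open set of states reached by
windows, the encoder is then a $C^r$ function of the current state and
defines an exact Koopman lifting. We give a simpler proof under the same
assumptions. A lifted state with $N$ coordinates solves $N$ independent
linear equations with constant coefficients, whose right-hand sides are
locally $C^r$ functions of the nonlinear state. This gives independence of
the past and smoothness in one step, without an observability Gramian or
differentiation under an integral. We also prove the accompanying
controllability limitation of exact liftings without Lie brackets. That
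argument needs only a $C^1$ lifting and drift in place of $C^N$ data, so
the two results can be combined for every $r\ge1$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Koopman methods describe a nonlinear system by functions of its state that
evolve linearly \citep{koopman1931}. In control, one usually seeks a model
$\dot z=Az+Bu$, $y=Cz$, to which linear estimation and predictive control
can be applied \citep{korda2018}. If the nonlinear state $x\in\R^n$ is not
measured, the lifted state $z\in\R^N$ is computed by an encoder from recent
inputs and outputs \citep{beintema2023,iacob2025}. Many different pasts lead
to the same $x$, so it is not evident that such a $z$ is a function of $x$.

Structural results on exact models generally start from such a function.
\citet{shang2026} characterize the discrete-time systems that admit an exact
linear embedding. \citet{heeg2026} show that, under a mild controllability
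condition, an exact continuous-time representation containing the state
coordinates forces the dynamics to be affine. \citet{deka2026} relates
iterated Lie brackets to the columns of $A^qB$ for $C^2$ embeddings of smooth
systems, and bounds the dimension of their span by $n$.

\citet{bartzioka2026} connect encoders to this setting. Their principal
structural result, Proposition~1 of that paper, states that an exact encoder
with an observable pair $(C,A)$ is a $C^r$ function of the state on any open
set reached by windows, provided that the drift and output map are $C^r$.
Their proof, the only one we know, first compares two windows through the
quadratic form of the observability Gramian. It then inverts the Gramian to
write the lifting as an integral, and deduces smoothness from that integral.
For data of class $C^N$, they further show by induction on Lie brackets that
an exact lifting with $N>n$ has an uncontrollable pair $(A,B)$ (their
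Proposition~3 and Corollary~1).

This note contributes the following:
\begin{enumerate}
\item A proof of their Proposition~1, with unchanged assumptions and
conclusions, in which both Gramian arguments are replaced by the choice of
$N$ independent rows of a linear system
(Proposition~\ref{prop:factorization}).

\item A proof of their controllability limitation for exact liftings that
uses no brackets and needs only a $C^1$ lifting and drift
(Proposition~\ref{prop:rank}). At this regularity the bracket identity also
holds whenever the brackets are defined (Proposition~\ref{prop:bracket}).
\end{enumerate}
Their approximate-consistency bound, learning method, and Duffing study are
not revisited.

The ingredients are classical. We retain from \citet{bartzioka2026} the
continuation of a window by zero input and the final use of the chain rule.
Recovering the state of an observable linear system from finitely many
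output samples is standard \citep{wang2011}, and \citet{iacob2025} use
stacked output equations to derive encoders in discrete time. Proving
regularity by fixing one variable at finitely many values and solving a
linear system is a familiar device for functional equations of Levi-Civita
type \citep[see][]{aczel1966}. For controllability we use the ideas that a
map relating two vector fields also relates their flows, and that a bracket
is a derivative along a flow \citep[Chapter~9]{lee2013}. The forms of these
facts that we need are proved below. The only result quoted without proof,
beyond calculus and linear algebra, is the basic theorem on flows of
differential equations, which the original proof also uses.

Section~\ref{sec:problem} fixes the setting, and
Section~\ref{sec:properties} contains the proofs. Section~\ref{sec:example}
works through an example, and Section~\ref{sec:conclusions} gives
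conclusions.

\section{Problem formulation and preliminaries}
\label{sec:problem}

\subsection{Input-output windows and exact encoders}

Let $\D\subseteq\R^n$ be open, and let
\begin{equation}\label{eq:system}
\dot x=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
where $f:\D\to\R^n$, $g=[\,g_1\ \cdots\ g_m\,]:\D\to\R^{n\times m}$, and
$h:\D\to\R^p$ are $C^1$. An input is admissible if it is piecewise
continuous with values in a fixed set $\U\subseteq\R^m$ that has $0$ in its
interior.

Given output delays $0=\tau_0<\dots<\tau_{d_y-1}$ and input delays
$0<\tau^u_1<\dots<\tau^u_{d_u}$, let $T_\eta$ be the largest of them. A
trajectory with admissible input that lies in $\D$ during $[t-T_\eta,t]$
generates the \emph{window}
\[
\eta(t)=\col\bigl(y(t-\tau_{d_y-1}),\dots,y(t),\,
u(t-\tau^u_{d_u}),\dots,u(t-\tau^u_1)\bigr),
\]
which is said to \emph{reach} $x(t)$. We write $\mathcal H_\D$ for the set
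of all windows. As in \citet{bartzioka2026}, each such trajectory may be
continued under any admissible input while its state stays in $\D$.

\begin{definition}[Exact encoder]
Let $A\in\R^{N\times N}$, $B=[\,b_1\ \cdots\ b_m\,]\in\R^{N\times m}$, and
$C\in\R^{p\times N}$. A map $\Phi:\mathcal H_\D\to\R^N$ is an \emph{exact
encoder} for $(A,B,C)$ if, along all these trajectories and their
continuations, $\ze(t)=\Phi(\eta(t))$ is locally absolutely continuous and
\begin{equation}\label{eq:exact}
\dot z^{\mathrm e}(t)=A\ze(t)+Bu(t)\ \text{ for almost every }t,
\qquad
h(x(t))=C\ze(t)\ \text{ for every }t.
\end{equation}
\end{definition}

No regularity of $\Phi$ itself is assumed. While the input is constant, the
right-hand side of the differential equation is continuous, so $\ze$ is a
classical solution, with a one-sided derivative at the initial time. The
pair $(C,A)$ is \emph{observable} if $w=0$ is the only vector with
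$CA^kw=0$ for all $k\ge0$.

\subsection{Flow of the autonomous dynamics}
\label{subsec:flow}

We write $J_F$ for the Jacobian of a map $F$ and $\varphi^t$ for the flow of
$\dot x=f(x)$. The basic theorem on flows \citep[Chapters~II
and~V]{hartman2002} is as follows. If $f$ is $C^r$ on an open set $\D$,
$r\ge1$, then solutions are unique, and $(t,x)\mapsto\varphi^t(x)$ is
defined and $C^r$ on an open subset of $\R\times\D$ containing
$\{0\}\times\D$. Its Jacobian in $x$ solves the variational equation, so for
fixed $x$,
\begin{equation}\label{eq:variational}
J_{\varphi^t}(x)=I_n+tJ_f(x)+o(t)\qquad(t\to0).
\end{equation}
Expansion~\eqref{eq:variational} is needed only in
Proposition~\ref{prop:bracket}.

\section{Control-relevant properties of exact encoders}
\label{sec:properties}

\subsection{Observability and dependence on the current state}

\begin{proposition}[Factorization of an exact encoder through the state]
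\label{prop:factorization}
Let $f$ and $h$ be $C^r$ on $\D$ for an integer $r\ge1$, and let $\Phi$ be an
exact encoder for $(A,B,C)$ with $(C,A)$ observable. Let $\Oo\subseteq\D$ be
an open set each of whose points is reached by some window. Then there is
exactly one map $\Psi:\Oo\to\R^N$ such that $\Phi(\eta)=\Psi(x)$ whenever
$\eta$ reaches $x\in\Oo$. This map is $C^r$, satisfies $h=C\Psi$ on $\Oo$,
and obeys
\begin{equation}\label{eq:lifting}
J_\Psi(x)f(x)=A\Psi(x),\qquad J_\Psi(x)g(x)=B,\qquad x\in\Oo.
\end{equation}
\end{proposition}

\begin{proof}
Each point of $\Oo$ has an open neighbourhood $V\subseteq\Oo$ on which the
flow is defined for a common time $\tau>0$. Let $\eta$ be any window reaching
a point $x\in V$. Continuing it with zero input gives, by~\eqref{eq:exact},
\begin{equation}\label{eq:response}
Ce^{At}\,\Phi(\eta)=h(\varphi^t(x)),\qquad 0\le t\le\tau.
\end{equation}
The rows of the matrices $Ce^{At}$, $0\le t\le\tau$, span $\R^{1\times N}$:
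if they all annihilate $w$, differentiation at $t=0$ gives $CA^kw=0$ for all
$k$, so $w=0$. Choose $N$ independent rows, say row $i_k$ of $Ce^{At_k}$ for
$k=1,\dots,N$, and stack them in a matrix $M$. This choice depends on
neither $x$ nor $\eta$. The corresponding $N$ equations
in~\eqref{eq:response} give
\begin{equation}\label{eq:solution}
\Phi(\eta)=M^{-1}\col\bigl(h_{i_1}(\varphi^{t_1}(x)),\dots,
h_{i_N}(\varphi^{t_N}(x))\bigr).
\end{equation}
The right-hand side is a $C^r$ function of $x$ alone. Since every point of
$\Oo$ is reached, $\Psi$ exists, is unique, and is $C^r$.

The output equation in~\eqref{eq:exact} now reads $h=C\Psi$. Continue a
window reaching $x\in\Oo$ with a small constant input $v$, and differentiate
$\ze(t)=\Psi(x(t))$ from the right at the initial time. This gives
$J_\Psi(x)(f(x)+g(x)v)=A\Psi(x)+Bv$, whose constant and linear parts in $v$
are~\eqref{eq:lifting}.
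\end{proof}

Proposition~\ref{prop:factorization} is Proposition~1 of
\citet{bartzioka2026}. Their proof is already elementary, and it also starts
from~\eqref{eq:response}. The saving comes from solving only $N$ of these
equations. No two windows are compared, and no Gramian is formed or required
to be positive definite. Since~\eqref{eq:solution} is a finite sum, there is
also no integral through which $r$ derivatives must be passed. Its regularity
is just that of $h$ and of $N$ individual flow maps.

\begin{remark}[Samples and derivatives]
For $r\ge N-1$, one could instead differentiate both sides
of~\eqref{eq:response} and solve $CA^k\Phi(\eta)=L_f^kh(x)$, $0\le k<N$,
where $L_fh=J_hf$. Each application of $L_f$ costs a derivative, so this
directly yields only $\Psi\in C^{r-N+1}$. In the proof above, only the matrix
$Ce^{At}$ is differentiated to obtain~\eqref{eq:solution}. The nonlinear
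side is sampled, and no regularity is lost.
\end{remark}

\subsection{Controllability of an exact lifting}

In this subsection, $\Psi$ is any $C^1$ map satisfying~\eqref{eq:lifting} on
an open set $\Oo$, and $\varphi^t$ is the flow of $f$ within $\Oo$. No
encoder, observability, or injectivity is assumed. By the first identity
in~\eqref{eq:lifting}, the curve $t\mapsto\Psi(\varphi^t(\xi))$ solves
$\dot z=Az$. Thus $\Psi(\varphi^t(\xi))=e^{At}\Psi(\xi)$, and one
differentiation in $\xi$ gives
\begin{equation}\label{eq:tangent}
J_\Psi(\varphi^t(\xi))\,J_{\varphi^t}(\xi)=e^{At}J_\Psi(\xi)
\end{equation}
wherever the flow is defined. Write
$\mathcal C(A,B)=[\,B\ \ AB\ \cdots\ A^{N-1}B\,]$.

\begin{proposition}[Controllability limitation of a $C^1$ lifting]
\label{prop:rank}
Let $\Psi$ and $f$ be $C^1$ on a nonempty open set $\Oo\subseteq\R^n$ on
which~\eqref{eq:lifting} holds. Then, for every $x\in\Oo$,
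\[
\range\mathcal C(A,B)\subseteq\range J_\Psi(x),
\qquad
\rank\mathcal C(A,B)\le\rank J_\Psi(x)\le n.
\]
In particular, $(A,B)$ is not controllable if $N>n$.
\end{proposition}

\begin{proof}
For small $|t|$, put $\xi=\varphi^{-t}(x)$ in~\eqref{eq:tangent} and multiply
on the right by $g(\xi)$:
\[
J_\Psi(x)\,J_{\varphi^t}(\xi)\,g(\xi)=e^{At}B.
\]
Any row vector $\ell$ with $\ell J_\Psi(x)=0$ therefore satisfies
$\ell e^{At}B=0$ for small $|t|$, and hence $\ell A^kB=0$ for all $k\ge0$.
This is the stated inclusion, and the rank bounds follow.
\end{proof}

Corollary~1 of \citet{bartzioka2026} reaches this conclusion for $\Psi$,
$f$, and $g$ of class $C^N$, by forming brackets up to order $N-1$. The proof
above never differentiates $g$. It applies to the lifting of
Proposition~\ref{prop:factorization} for every $r\ge1$, whereas the $C^N$
hypothesis on $\Psi$ is guaranteed only for $r\ge N$.

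Although the rank bound no longer needs it, the bracket identity also
follows from~\eqref{eq:tangent}. For a differentiable vector field $X$, set
$[f,X]=J_Xf-J_fX$. Let $\ad_f^0g_j=g_j$, and let
$\ad_f^{q+1}g_j=[f,\ad_f^qg_j]$ whenever $\ad_f^qg_j$ is differentiable.

\begin{proposition}[Lie brackets under a $C^1$ lifting]
\label{prop:bracket}
Under the assumptions of Proposition~\ref{prop:rank},
\[
J_\Psi(x)\,\ad_f^qg_j(x)=(-1)^qA^qb_j,\qquad x\in\Oo,
\]
for every $j$ and every $q\ge0$ such that $\ad_f^qg_j$ is defined on $\Oo$.
\end{proposition}

\begin{proof}
Let $X$ be differentiable, with $J_\Psi X=c$ constant on $\Oo$.
By~\eqref{eq:tangent},
\[
J_\Psi(\varphi^t(x))\bigl(X(\varphi^t(x))-J_{\varphi^t}(x)X(x)\bigr)
=c-e^{At}c.
\]
By the chain rule and~\eqref{eq:variational}, the vector in parentheses is
$t[f,X](x)+o(t)$. Divide by $t$ and let $t\to0$. Continuity of $J_\Psi$ gives
$J_\Psi[f,X]=-Ac$. Iterate, starting from $X=g_j$ and $c=b_j$.
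\end{proof}

This recovers Proposition~3 of \citet{bartzioka2026}. The proof is about as
long as theirs, but uses no second derivative of $\Psi$.

\section{Analytical example}
\label{sec:example}

We adapt the exactly liftable benchmark of \citet{bartzioka2026} so that it
has finite smoothness. Fix $r\ge1$, put $\alpha=r+\tfrac12$, and take
\[
\dot x_1=-x_1,\qquad \dot x_2=|x_1|^\alpha+u,\qquad y=x,
\]
on $\D=\Oo=\R^2$. The drift is $C^r$ and its flow is complete, so every state
is reached by a window. The encoder
$\Phi(\eta(t))=\col(y_1(t),y_2(t),|y_1(t)|^\alpha)$ is exact for
\[
A=\begin{bmatrix}-1&0&0\\0&0&1\\0&0&-\alpha\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},
\]
and $(C,A)$ is observable. In~\eqref{eq:response}, keep both outputs at time
$0$ and the second output at a time $\tau>0$. With
$\gamma=(1-e^{-\alpha\tau})/\alpha>0$, these three equations are
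\[
\begin{bmatrix}1&0&0\\0&1&0\\0&1&\gamma\end{bmatrix}\Phi(\eta)
=\begin{bmatrix}x_1\\x_2\\x_2+\gamma|x_1|^\alpha\end{bmatrix}.
\]
Their solution $\Psi(x)=\col(x_1,x_2,|x_1|^\alpha)$ is $C^r$ but not
$C^{r+1}$, so the regularity in Proposition~\ref{prop:factorization} cannot
be improved. For $r\le2$, the $C^N$ hypothesis fails along $x_1=0$, while
Proposition~\ref{prop:rank} still applies there. Indeed, $AB=0$, and $B$ is
the second column of $J_\Psi(x)$ at every $x$.

\section{Conclusions}
\label{sec:conclusions}

On an open set reached by windows, an exact encoder with an observable lifted
model is locally a fixed linear combination of $N$ samples of the zero-input
output. It therefore depends only on the current state, and it is $C^r$ when
the drift and output map are. Differentiating the resulting flow identity
once in the state gives the controllability limitation for $C^1$ data. Both
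arguments rely on exactness and give no guarantee for approximate learned
models.

\end{document}
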